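# The Price of Tractability in Robust Filtering: A Conditional ln *m* Threshold for Mixed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A target that maneuvers within known bounds and is observed with random errors leads to linear state estimation with mixed noise. Shtern and Ben-Tal showed that semidefinite programming (SDP) approximates the best *linear* filter for the mean worst case square error. We determine how close an efficient filter can come to the best of *all* filters. Suppose that the bounded noise consists of $m$ blocks, each in its own ball, and that the random noise has zero mean and known covariance. We prove that a linear filter obtained from one SDP is within a factor $(1+o(1))\ln m$ of optimal on every system. We then prove that no polynomial time filter, linear or not, guarantees a factor $(1-\epsilon)\ln m$, unless NP has randomized quasi-polynomial time algorithms. The lower bound holds for time-invariant systems of growing state dimension with one bounded input, one output and white Gaussian sensor noise, although either type of noise alone admits an efficient constant factor filter. For $m$ overlapping centered ellipsoidal bounds the threshold, under the same assumption, is $2\ln m$. Finally, for separately bounded blocks, the SDP filter is within a factor $(r+1)/2$ of optimal in state dimension $r$, and it is exactly optimal for isotropic tracking of position and velocity in the plane.

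**Keywords** Robust Filtering · Semidefinite Programming · Minimax Estimation · Hardness of Approximation

**Mathematics Subject Classification** 90C22 · 90C47 · 93E11 · 68Q17

## 1 Introduction

A tracker faces two kinds of uncertainty. The errors of its sensor have statistics that can be calibrated, while the maneuvers of its target are limited only by physical bounds. Both enter the linear system

$$
x_t=F_tx_{t-1}+w_t,\qquad y_t=H_tx_t+v_t,\qquad t=1,\dots,T, \tag{1}
$$

in which the state $x_T\in\mathbb R^r$ is to be estimated from $y_1,\dots,y_T$.

Each kind of noise is well understood on its own. For Gaussian noise the Kalman filter [14] is optimal. For bounded noise, the subject of set-valued estimation [4,18], any trajectory that is consistent with the measurements and the bounds has at most four times the optimal worst case square error [15]. Finding such a trajectory is a convex problem.

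Shtern and Ben-Tal [20] joined the two models. They bound each noise vector separately, let the adversary react to the random noise, and measure a filter by its mean worst case square error. For this criterion they compute by SDP a filter that is within a constant factor of the best linear filter. This leaves two questions. How much is lost by the restriction to linear filters? Can another tractable filter recover the loss?

The order of magnitude of the loss is controlled by known results. Juditsky and Nemirovski [11,12] proved that linear estimates designed by SDP are optimal up to logarithmic factors over intersections of centered ellipsoids, and [12] also treats mixed noise. Javanmard and Zhang [10] obtained a logarithmic factor for projection estimators over symmetric polytopes. Neykov [17] gave efficient estimators with polylogarithmic factors for a wider class of sets. These results do not say whether efficient estimators need the logarithm.

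The known lower bounds concern other problems. The radius of a symmetric polytope is hard to approximate [5,22], and SDP approximates its square within a logarithmic factor [16]. However, a filter does not have to compute its own error. With bounded noise alone the optimal error is essentially such a radius, and a nearly optimal filter is still easy to run. Neykov [17] gives a lower bound for estimation over a particular semidefinite representable set, assuming the low-degree conjecture for planted submatrix recovery. Zhang, Wainwright and Jordan [23] derive a lower bound from worst case hardness for regression estimators whose output must be sparse.

In this paper we answer both questions, including the leading constant. Let $m$ be the number of separately bounded noise vectors, which is typically proportional to $T$. We show that an SDP filter is within a factor $(1+o(1))\ln m$ of the best nonlinear filter (Theorem 1). Our main result is that no polynomial time filter guarantees a factor $(1-\epsilon)\ln m$, unless NP has randomized quasi-polynomial time algorithms (Theorem 2). Under this assumption, combining the two tractable noise models produces an intractable one, and the SDP filter has asymptotically the best guarantee among efficient filters. If the bounds are centered ellipsoids that may overlap, as they do for a target with a speed limit, both statements hold with $2\ln m$ in place of $\ln m$. In particular, the logarithm in [11] cannot be removed by any efficient estimator.

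The hard systems have a large state dimension. For separately bounded noise we also show that the loss is at most $(r+1)/2$, and that there is no loss in the planar tracking problem of [20].

Sect. 2 defines the criteria and describes a nonlinear filter that is within a factor four of optimal. Sect. 3 analyzes the SDP filter, and Sect. 4 proves the lower bound. Sect. 5 treats small state dimensions and the tracking problem. The polytope used in Sect. 4 is constructed in the appendices.

We write $[m]=\{1,\dots,m\}$, $[a;b]$ for a stacked vector and $A'$ for a transpose. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We use Jung's theorem [13]: a set of diameter $\delta$ in $\mathbb R^r$ lies in a ball of squared radius $\delta^2r/(2r+2)\le\delta^2/2$.

## 2 Problem Formulation and Nonlinear Filtering

The initial state and the noise vectors in (1) are known linear functions of a normalized vector $\omega=[\chi;\xi]$, where $\chi$ is bounded and $\xi$ is random. Stacking the measurements gives

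$$
y=C\omega=C_1\chi+C_2\xi,\qquad x_T=D\omega .
$$

We consider two descriptions of the set $\Omega$ that contains $\chi$.

- *Block bounds*, as in [20]: $\chi=[\chi_1;\dots;\chi_m]$ and $\|\chi_i\|\le1$ for $i\in[m]$.
- *Centered bounds*: $\chi'Q_i\chi\le1$ for $i\in[m]$, where $Q_i\succeq0$ and $\sum_iQ_i\succ0$.

Block bounds are the case in which $Q_i$ projects on the $i$th block. Centered bounds also express norm constraints on state components that depend only on $\chi$.

A filter is a Borel function $f$ of $y$. Its square error is $e_f(\chi,\xi)=\|f(C\omega)-D\omega\|^2$. For a randomized filter we average this over its random choices. Randomization cannot reduce the error, by Jensen's inequality. Let $\mathcal P$ be the set of distributions of $\xi$ with mean zero and covariance $I$, and define

$$
\mathcal R_0(f)=\sup_{\chi\in\Omega}\mathbb E_{N(0,I)}\,e_f,\qquad
\mathcal R_G(f)=\mathbb E_{N(0,I)}\sup_{\chi\in\Omega}e_f,\qquad
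\mathcal R(f)=\sup_{P\in\mathcal P}\mathbb E_P\sup_{\chi\in\Omega}e_f .
$$

The inner suprema are universally measurable, so the expectations are defined. The last two quantities are the criterion of [20] for Gaussian noise and for the worst admissible noise. The first is the usual minimax risk, in which the adversary does not see $\xi$. Clearly $\mathcal R_0\le\mathcal R_G\le\mathcal R$. A star denotes the infimum over all filters.

**Definition 1** *An* efficient filter *is a randomized algorithm whose input consists of the rational data of a system for all $t\le T$ and a rational tolerance $\eta>0$. It reads binary digits of $y$ on demand, and returns an estimate in time polynomial in the input length and in $\log(2+\|y\|)$. It has* ratio $\gamma(m)$ *for $\mathcal R$ if $\mathcal R(f)\le\gamma(m)\mathcal R^*+\eta$ on all inputs with $m$ large enough. Ratios for $\mathcal R_0$ and $\mathcal R_G$ are defined in the same way.*

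The running time thus includes the design of the filter. We begin with a basic lower bound on the optimal risk.

**Lemma 1** *Let $\omega=[\chi;\xi]$ be a random vector with finitely many values. Suppose that $\chi\in\Omega$, $C\omega$ is constant, $\mathbb E\xi=0$ and $\mathbb E\xi\xi'\preceq I$. Then $\mathcal R^*\ge\mathbb E\|D\omega-\mathbb ED\omega\|^2$.*

*Proof* Let $P_0$ be the law of $\xi$ and $\Sigma$ its covariance. For $0<\delta<1$ the mixture
$$(1-\delta)P_0+\delta\,N\big(0,(I-(1-\delta)\Sigma)/\delta\big)$$
belongs to $\mathcal P$. Hence $\mathcal R(f)\ge(1-\delta)\mathbb E\|f(C\omega)-D\omega\|^2$. The vector $f(C\omega)$ is constant, and we let $\delta\to0$. □

The next result shows that a nearly optimal filter always has a simple form.

**Proposition 1** *For every system with centered bounds there is a matrix $M\succeq0$ such that the filter*
$$
f(y)=D\hat\omega,\qquad \hat\omega\in\arg\min\{\xi'M\xi:\ \chi\in\Omega,\ C\omega=y\},
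$$
*satisfies $\mathcal R(f)\le4\mathcal R^*$.*

*Proof* For $\Sigma\succeq0$ let $\Phi(\Sigma)$ be the supremum of $\mathbb E\|D\omega\|^2$ over random vectors with finitely many values such that $\chi\in\Omega$, $C\omega=0$ and $\mathbb E\xi\xi'\preceq\Sigma$. Multiplying $\omega$ by an independent random sign and applying Lemma 1 gives $\Phi(I)\le\mathcal R^*$.

The function $\Phi$ is finite, concave and nondecreasing, so it has a supergradient $M\succeq0$ at $I$. For every fixed $\omega$ with $\chi\in\Omega$ and $C\omega=0$,
$$
\|D\omega\|^2\le\Phi(\xi\xi')\le\Phi(I)-\operatorname{Tr}M+\xi'M\xi . \tag{2}
$$
The minimum defining $\hat\omega$ is attained, because its feasible set is the sum of a compact set and a subspace. We take the minimizer of least norm. If $\omega$ is the true noise, then (2) applies to $(\omega-\hat\omega)/2$. Since $\hat\xi'M\hat\xi\le\xi'M\xi$, it gives
$$
\|D\omega-D\hat\omega\|^2\le4\big(\Phi(I)-\operatorname{Tr}M+\xi'M\xi\big).
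$$
The right side does not depend on $\chi$, and its mean is $4\Phi(I)$ under every $P\in\mathcal P$. □

Once $M$ is known, this filter solves one convex problem. The obstruction that we find in Sect. 4 therefore lies in the design of the filter.

## 3 Semidefinite Approximation of the Optimal Filter

Consider the problem

$$
V=\min_{K,\ \mu\ge0,\ M}\left\{\sum_{i=1}^m\mu_i+\operatorname{Tr}M:\ 
\begin{bmatrix}W&(KC-D)'\\KC-D&I\end{bmatrix}\succeq0,\quad
W=\begin{bmatrix}\sum_i\mu_iQ_i&0\\0&M\end{bmatrix}\right\}. \tag{SDP}
$$

The minimum is attained, since $(\mu,M,KC-D)$ is bounded on sublevel sets. For an optimal $K$ we call $f_{SDP}(y)=Ky$ the *SDP filter*. Its square error is at most $\omega'W\omega\le\sum_i\mu_i+\xi'M\xi$, and so

$$
\mathcal R^*\le\mathcal R(f_{SDP})\le V. \tag{3}
$$

The problem is strictly feasible. If $K$ is taken to vanish on the orthogonal complement of the range of $C$, the norm of an optimal solution is at most exponential in a polynomial of the input length. The ellipsoid method therefore gives an efficient implementation in the sense of Definition 1.

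Without random noise, (SDP) is problem (DSDR-P) of [20]. The purified outputs used there are an invertible linear transformation of $y$, so they describe the same linear estimates of $x_T$. With random noise, (SDP) merges the two matrix inequalities of problem ($\alpha$-D-SDP) of [20] into one. The value of that problem lies between $V$ and $\max\{1+\alpha,1+1/\alpha\}V$.

For a matrix $X$ indexed by the coordinates of $\omega$, let $X_\chi$ and $X_\xi$ be its two diagonal blocks.

**Proposition 2** *The value $V$ equals the maximum of $\operatorname{Tr}(DXD')$ subject to*
$$
X\succeq0,\qquad CX=0,\qquad \operatorname{Tr}(Q_iX_\chi)\le1\ \ (i\in[m]),\qquad X_\xi\preceq I. \tag{4}
$$

*Proof* Let $\bar V$ be the infimum of $\sum_i\mu_i+\operatorname{Tr}M$ over $\mu\ge0$ and $M\succeq0$ such that $W-D'D$ is positive semidefinite on $\ker C$. This problem is strictly feasible and bounded below. Its conic dual is the stated maximization, which is therefore attained with value $\bar V$.

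Every feasible point of (SDP) gives a feasible pair $(\mu,M)$, so $\bar V\le V$. Conversely, take a feasible pair. After an arbitrarily small increase we may assume that $W\succ0$. Let $\Pi$ be the projection on $\ker C$ that is orthogonal for the inner product $W$. The map $D(I-\Pi)$ vanishes on $\ker C$, so it equals $KC$ for some $K$. Then
$$
\|(KC-D)\omega\|^2=\|D\Pi\omega\|^2\le(\Pi\omega)'W\Pi\omega\le\omega'W\omega .
$$
By the Schur complement lemma $(K,\mu,M)$ is feasible for (SDP). Hence $V\le\bar V$. □

To turn a solution of (4) into a strategy for the adversary we need two elementary lemmas.

**Lemma 2** *Let $a\ge b$ be the two largest norms in a finite list of at least two vectors. Then the list lies in a ball of squared radius at most $(a^2+b^2)/2$.*

*Proof* Assume $a>0$ and let $p$ be a vector of norm $a$ in the list. Every vector of the list is within distance $(a+b)/2$ of $\frac{a-b}{2a}p$. □

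**Lemma 3** *(a) If $g,\tilde g$ are independent copies of a centered Gaussian vector with $\mathbb E\|g\|^2\le1$, then $\Pr(\|g\|^2+\|\tilde g\|^2>2s)\le se^{1-s}$ for $s\ge1$.*

*(b) If $Y$ is the squared norm of a centered Gaussian vector and $\Pr(\mathcal G)\ge1-p$, then $\mathbb E[Y1_{\mathcal G}]\ge(1-\sqrt{3p})\,\mathbb EY$.*

*Proof* Let $\lambda_l$ be the eigenvalues of the covariance of $g$. For $0\le\theta<1$,
$$\mathbb E e^{\theta(\|g\|^2+\|\tilde g\|^2)/2}=\prod_l(1-\theta\lambda_l)^{-1}\le(1-\theta)^{-1}.$$
Markov's inequality with $\theta=1-1/s$ gives (a). Part (b) follows from $\mathbb EY^2\le3(\mathbb EY)^2$ and the Cauchy–Schwarz inequality. □

**Theorem 1** *Uniformly over all systems, as $m\to\infty$:*

*(a) for block bounds, $V\le(\ln m+5\ln\ln m+O(1))\,\mathcal R_G^*$;*

*(b) for centered bounds, $V\le(2\ln m+10\ln\ln m+O(1))\,\mathcal R_0^*$.*

Part (b) sharpens the constant in the Gaussian prior argument of [11]. Part (a) gains a further factor two by translating each noise block separately.

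*Proof* Let $X$ be optimal in Proposition 2. Set
$$J=\lceil\ln m\rceil,\qquad s=\ln m+5\ln\ln m,\qquad p=mJ^2se^{1-s}=O((\ln m)^{-2}).$$
Then $c_m=(1-1/J)(1-\sqrt{3p})=1-O(1/\ln m)$. For vectors $\omega^1,\dots,\omega^J$ with average $\bar\omega$, define
$$
Y=\frac1J\sum_j\|D\omega^j-D\bar\omega\|^2=\min_x\frac1J\sum_j\|x-D\omega^j\|^2 .
$$

(a) Draw $\omega^j=[\chi^j;\xi^j]$ independently from $N(0,X)$. Then $C\omega^j=0$ and $\mathbb EY=(1-1/J)V$. Let $\mathcal G$ be the event that $\|\chi_i^j\|^2+\|\chi_i^k\|^2\le2s$ for all $i$ and all $j\ne k$. By Lemma 3(a), $\Pr(\mathcal G)\ge1-p$.

On $\mathcal G$, Lemma 2 gives $c=[c_1;\dots;c_m]$ with $\|\chi^j_i-c_i\|^2\le s$ for all $i,j$. Off $\mathcal G$ put $c=0$. Draw $\zeta\sim N(0,I-X_\xi/s)$ independently and set
$$
\tilde\chi^j=(\chi^j-c)/\sqrt s,\qquad \tilde\xi^j=\xi^j/\sqrt s+\zeta .
$$
Each $\tilde\xi^j$ has law $N(0,I)$, and on $\mathcal G$ each $\tilde\chi^j$ belongs to $\Omega$. All $J$ scenarios produce the same output $-C_1c/\sqrt s+C_2\zeta$. Their final states are a common translate of the points $D\omega^j/\sqrt s$. Therefore every filter satisfies
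$$
\mathcal R_G(f)\ge\mathbb E\Big[1_{\mathcal G}\frac1J\sum_je_f(\tilde\chi^j,\tilde\xi^j)\Big]\ge\frac{\mathbb E[Y1_{\mathcal G}]}s\ge\frac{c_mV}{s}.
$$

(b) Let $\chi\sim N(0,X_\chi/(2s))$ and $\xi\sim N(0,I)$ be independent. The conditional mean of $D\omega$ given $y$ is a linear function $Ky$. Writing $KC-D=[E_1,E_2]$, its mean square error is
$$b=\operatorname{Tr}(E_1X_\chi E_1')/(2s)+\|E_2\|_F^2.$$
Since $CX=0$, the mean of $\|(KC-D)\omega\|^2$ under $N(0,X)$ is $V$. The triangle and Cauchy–Schwarz inequalities give
$$
\sqrt V\le\sqrt{\operatorname{Tr}(E_1X_\chi E_1')}+\|E_2\|_F\le\sqrt{(2s+1)b}.
$$
Given $y$, draw $\omega^1,\dots,\omega^J$ independently from the conditional law of $\omega$. These vectors are jointly Gaussian, each has the law of $\omega$, and $\mathbb EY=(1-1/J)b$. By Lemma 3(a), the event $\mathcal G$ that all $\chi^j$ belong to $\Omega$ has probability at least $1-p$. Hence
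$$
\mathcal R_0(f)\ge\mathbb E\Big[1_{\mathcal G}\frac1J\sum_j\|f(y)-D\omega^j\|^2\Big]\ge c_mb\ge\frac{c_mV}{2s+1}. \qquad\square
$$

## 4 Limits of Efficient Filtering

We use the following standard complexity assumption.

**Assumption (H)** Satisfiability of formulas of size $n$ cannot be decided by a bounded error randomized algorithm in time $\exp((\log n)^{O(1)})$.

The lower bound below is stated in the form most favorable to the algorithm. The algorithm is judged by the smallest of the three risks, and is compared with the optimum of the largest.

**Theorem 2** *Assume (H) and fix $0<\epsilon<1$.*

*(a) No efficient filter satisfies*
$$\mathcal R_0(f)\le(1-\epsilon)(\ln m)\,\mathcal R^*+\eta$$
*for all systems with block bounds and $m$ large enough. This remains true for time-invariant systems with initial state in a possibly degenerate ellipsoid, one input $|a_t|\le1$, one output with white measurement noise, and $m=T+1$.*

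*(b) No efficient filter satisfies*
$$\mathcal R_0(f)\le(1-\epsilon)(2\ln m)\,\mathcal R^*+\eta$$
*for all systems with centered bounds and $m$ large enough. This remains true for direct observation, in white noise, of a point in a polytope $\{z:\|Az\|_\infty\le1\}$, where $A$ has $m$ rows.*

Together with (3) and Theorem 1 this identifies the threshold.

**Corollary 1** *Assume (H). The infimum of the constants $c$ for which some efficient filter has ratio $c\ln m$ is $1$ for block bounds, under each of $\mathcal R_G$ and $\mathcal R$. It is $2$ for centered bounds, under each of $\mathcal R_0$, $\mathcal R_G$ and $\mathcal R$. The SDP filter attains these constants asymptotically.*

The proof of Theorem 2 uses a polytope that is long in one hidden direction and thin in all others. A filter that knows the direction has only one large coordinate to estimate, and it is accurate. Any filter with a nontrivial risk must reveal the direction in its output. The signal is weak enough that such a filter also reveals it, with a usable probability, when it is fed pure noise.

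### 4.1 A Polytope with a Hidden Direction

**Proposition 3** *There is a randomized algorithm that takes a 3-CNF formula $\varphi$ of sufficiently large size $n$ and runs in time $\exp((\log n)^{O(1)})$. It produces an integer $\lambda=\Theta(\log^4n)$ and a rational $m_0\times N$ matrix $A$ such that*
$$
\ln m_0=(1+o(1))\lambda^2/2,\qquad N=m_0^{o(1)},
$$
*and $\mathcal Z=\{z:\|Az\|_\infty\le1\}$ lies in the unit ball. Put $\rho=1/(\lambda-5)$. With probability at least $1-e^{-n}$ the following hold.*

*(i) If $\varphi$ is unsatisfiable, then $\|z\|\le\rho$ for all $z\in\mathcal Z$.*

*(ii) If $\varphi$ has exactly one satisfying assignment, then $\mathcal Z$ contains a unit vector $z^*$, and every point of $\mathcal Z$ is within distance $\rho$ of the line $\mathbb Rz^*$.*

The proof is in Appendix A. A gap in the radius of $\mathcal Z$ would not suffice for our purpose. It is the last assertion of (ii) that makes the optimal risk small.

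### 4.2 The Hard Systems

Let $A_j$ be the $j$th row of $A$. Set $\sigma=\lambda^{-2}$, $\Lambda=m_0\lambda^4$ and $T=N+m_0$.

For part (a), the bounded noise consists of $z\in\mathbb R^N$ with $\|z\|\le1$ and of scalars $|a_t|\le1$, $t\in[T]$. Thus $m=T+1$. The outputs are

$$
y_t=z_t/\sigma+\xi_t\quad(t\in[N]),\qquad y_{N+j}=\Lambda(A_jz+a_j)+\xi_{N+j}\quad(j\in[m_0]). \tag{5}
$$

They are generated by a shift register with cells $0,\dots,T$:
$$
b_t(i)=b_{t-1}(i+1)+\Lambda a_t1_{\{i=N\}},\qquad y_t=b_t(0)+\xi_t,
$$
where $b_{t-1}(T+1)$ means zero. Initially $b_0(0)=0$, $b_0(t)=z_t/\sigma$ for $t\in[N]$, and $b_0(N+j)=\Lambda A_jz$ for $j\in[m_0]$. The state is $x_t=[z;\kappa b_t]$, where the rational number $\kappa>0$ is chosen so that $\|\kappa b_T\|\le\sigma$ for all admissible noise. This system is time-invariant, and $x_0$ ranges over a linear image of the unit ball.

For part (b), the state is the constant vector $z\in\Omega=\mathcal Z$, we observe $y=z/\sigma+\xi$, and $m=m_0$.

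**Lemma 4** *In case (ii) of Proposition 3, the first system has $\mathcal R^*\le(1+o(1))/\ln m$, and the second has $\mathcal R^*\le(1+o(1))/(2\ln m)$.*

*Proof* Write $y^\circ$ and $\xi^\circ$ for the first $N$ coordinates of $y$ and $\xi$. In both systems we estimate the component of $z$ along $z^*$ by $\sigma\langle z^*,y^\circ\rangle z^*$. Its square error is $\sigma^2\langle z^*,\xi^\circ\rangle^2$, which does not depend on the bounded noise and has mean $\sigma^2$.

In the second system we estimate the orthogonal component by zero. The risk is at most $\rho^2+\sigma^2=(1+o(1))/\lambda^2$, as required.

In the first system consider the set
$$
S=\{u:\ \|u\|\le1,\ \ |A_ju-y_{N+j}/\Lambda|\le1+\sigma\ \text{ for all }j\}.
$$
It contains $z$ unless $\max_j|\xi_{N+j}|>\sigma\Lambda$. This exceptional event depends only on $\xi$. Under every $P\in\mathcal P$ its probability is at most $m_0/(\sigma\Lambda)^2\le\sigma^2$.

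We have $S-S\subseteq2(1+\sigma)\mathcal Z$. Hence the projection of $S$ on the orthogonal complement of $z^*$ has diameter at most $2(1+\sigma)\rho$. By Jung's theorem, the smallest ball containing this projection has squared radius at most $2(1+\sigma)^2\rho^2$. We use its center to estimate the orthogonal component of $z$, and we use zero if $S$ is empty. This estimate always lies in the unit ball, so its square error on the exceptional event is at most $4$. Finally we estimate $\kappa b_T$ by zero. Adding the contributions gives
$$
\mathcal R^*\le2(1+\sigma)^2\rho^2+6\sigma^2=(2+o(1))/\lambda^2=(1+o(1))/\ln m. \qquad\square
$$

### 4.3 Running a Filter on Pure Noise

*Proof of Theorem 2* We may assume that $\epsilon$ is rational. Suppose that an efficient filter $f$ has one of the two stated guarantees. Given $\varphi$, build the corresponding system and take $\eta=\epsilon/4$.

A *trial* runs $f$ on $y\sim N(0,I)$ and extracts from its output the estimate $\hat z$ of $z$. The trial succeeds if
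$$
\max_{z\in\mathcal Z}\langle\hat z,z\rangle>\rho\|\hat z\|. \tag{6}
$$
This condition is checked by linear programming. In case (i) of Proposition 3 it never holds.

Consider case (ii). Lemma 4 gives $\mathcal R_0(f)\le1-\epsilon/2$ for large $n$. Take $z=z^*$. In the first system also take $a_j=-A_jz^*$ for $j\in[m_0]$, which is admissible because $z^*\in\mathcal Z$, and set the remaining inputs to zero. In either system the output now has law $N(\bar y,I)$ with $\|\bar y\|^2=\sigma^{-2}=\lambda^4$.

By Markov's inequality, under this law $\|\hat z-z^*\|^2\le1-\epsilon/4$ with probability at least $\epsilon/4$. On that event $\hat z\ne0$ and
$$
2\langle\hat z,z^*\rangle\ge\|\hat z\|^2+\epsilon/4\ge\sqrt\epsilon\,\|\hat z\|,
$$
so (6) holds as soon as $\rho<\sqrt\epsilon/2$.

The likelihood ratio of $N(\bar y,I)$ to $N(0,I)$ has second moment $e^{\|\bar y\|^2}$ under $N(0,I)$. By the Cauchy–Schwarz inequality, a trial therefore succeeds with probability at least
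$$(\epsilon/4)^2e^{-\lambda^4}.$$
Performing a trial requires no knowledge of $z^*$.

To implement a trial, discard it if some $|y_t|>T$. The filter then reads only polynomially many digits of each coordinate. These digits can be sampled with total variation error at most $e^{-2\lambda^4}$, in time polynomial in the size of the system. Both changes are negligible compared with the success probability. Thus $\lceil e^{2\lambda^4}\rceil$ independent trials distinguish case (i) from case (ii) with probability $1-o(1)$, in time $\exp((\log n)^{O(1)})$.

The theorem of Valiant and Vazirani [21] gives a randomized polynomial time map from formulas of size $n$ to 3-CNF formulas. It sends unsatisfiable formulas to unsatisfiable ones, and satisfiable formulas to uniquely satisfiable ones with probability $\Omega(1/n)$. Apply our test to $O(n)$ independent outputs of this map, and accept if any trial succeeds. An unsatisfiable formula is accepted only if the construction of Proposition 3 fails. This decides satisfiability with bounded error in quasi-polynomial time, contrary to (H). □

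## 5 Results for the Tracking Problem

The state dimension of the systems in Sect. 4 grows with $m$, whereas kinematic tracking models have few states. In this section we show that the SDP filter is then much closer to optimal. No complexity assumption is needed.

We first observe that the matrix $X$ of Proposition 2 can be taken of rank at most $r$. Let $\Pi$ be the orthogonal projection on the row space of $DX^{1/2}$. Then $X^{1/2}\Pi X^{1/2}\preceq X$ satisfies (4) and has the same objective value. So we may write $X=UU'$, where $U$ has $r$ columns and $CU=0$.

**Theorem 3** *For block bounds and state dimension $r$, we have $V\le\frac{r+1}2\mathcal R^*$ at every horizon. The constant in this inequality is best possible.*

*Proof* Choose vertices $\theta_0,\dots,\theta_r$ of a regular simplex in $\mathbb R^r$ with $\sum_j\theta_j=0$ and $\sum_j\theta_j\theta_j'=2I$. Put $[\chi^j;\xi^j]=U\theta_j$. For each block, (4) gives $\sum_j\|\chi_i^j\|^2\le2$. By Lemma 2 there is a vector $c$ with $\chi^j-c\in\Omega$ for all $j$.

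Let $\omega=[\chi^j-c;\xi^j]$ with $j$ uniform. Its output is constant, $\mathbb E\xi=0$, and $\mathbb E\xi\xi'=2X_\xi/(r+1)\preceq I$. Lemma 1 gives $\mathcal R^*\ge2V/(r+1)$.

For sharpness, take a constant state with $\|x\|\le1$, no random noise, and measurements $y_t=\sqrt r\,h_t'x+v_t$ with $|v_t|\le1$. Here the $h_t$ form a $\delta$-net of the unit sphere. The covariance obtained from $x\sim N(0,I/r)$ and $v_t=-\sqrt r\,h_t'x$ satisfies (4), so $V\ge1$. Every set of states consistent with an output has diameter at most $2/((1-\delta)\sqrt r)$. Jung's theorem gives $\mathcal R^*\le2/((1-\delta)^2(r+1))$. Now let $\delta\to0$. □

Call a system *isotropic with $d$ axes and $k$ states per axis* if it has the following form. The noise $\omega$ can be arranged as a matrix with $d$ columns, in which $\xi$ and each block $\chi_i$ consist of whole rows. Moreover $y=C^\circ\omega$ and $x_T=D^\circ\omega$, where $D^\circ$ has $k$ rows. The axes then obey the same equations and are coupled only by the norm bounds.

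**Theorem 4** *For an isotropic system with block bounds and $k\le d$, we have $\mathcal R^*=\mathcal R(f_{SDP})=V$.*

*Proof* Let $X$ be optimal in Proposition 2, and let $X^\circ$ be the sum of its $d$ diagonal blocks corresponding to the axes. Then $C^\circ X^\circ=0$, the part of $X^\circ$ belonging to each bounded block has trace at most one, $X^\circ_\xi\preceq dI$, and $\operatorname{Tr}(D^\circ X^\circ D^{\circ\prime})=V$. The rank reduction above preserves these properties and leaves rank at most $k$. Since $k\le d$, we may assume that $X^\circ=UU'$, where $U$ has $d$ columns.

Let $\omega=US$, where $S$ is a uniformly random signed permutation matrix of order $d$. For every $S$ the block bounds hold, the output is zero, and $\|D^\circ\omega\|_F^2=V$. Also $\mathbb E\omega=0$. The columns of $\xi$ are uncorrelated, each with covariance $X^\circ_\xi/d\preceq I$. Lemma 1 gives $\mathcal R^*\ge V$, and (3) completes the proof. □

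The example in [20, Sect. 5] tracks position and velocity in the plane, so $k=d=2$. The greedy filter GAARF of that paper is therefore optimal in that example among all filters, linear or not, at every time step. Its SDP bound equals its true worst case error, as was observed numerically there. Theorem 4 also covers isotropic tracking of position, velocity and acceleration in three dimensions.

## 6 Summary

For mixed noise with $m$ block bounds, a linear SDP filter is within a factor $(1+o(1))\ln m$ of the best nonlinear filter in mean worst case square error. Under (H), no efficient filter improves the leading constant. For centered bounds the corresponding factor is $(2+o(1))\ln m$. These thresholds concern guarantees over all systems. Particular systems can be much easier, as Sect. 5 shows.

Two questions remain open. The first is whether (H) can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The second concerns block bounds with the criterion $\mathcal R_0$, for which our results place the leading constant between $1$ and $2$.

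## Appendix A Proof of Proposition 3

The algebraic tools are standard ones from proof verification: arithmetization [3], degree reduction [19], curves through the query points [1], and low-degree testing [2,9]. Combining linear consistency conditions with a norm that separates concentrated vectors from spread ones follows [6,8]. Obtaining a sharp logarithmic constant by letting the local test dominate the size of the instance follows Feige [7]. The additional task here is to locate *every* long vector of the polytope, using only symmetric linear inequalities.

Notation in the appendices is local, and $n$ is large. Let $h$ be the smallest odd integer with $2^h\ge n$, and set
$$
\ell=3h+3,\quad d=2\ell,\quad w=\ell+2,\quad \nu=2\ell+4,\quad \Delta=d\nu,\quad \bar\Delta=\Delta(\Delta+1),\quad\lambda=\ell^4,\quad\theta=\lambda^{-3}.
$$
Let $\mathbb F$ be a field of prime order $q\in[2^{\ell^2},2^{\ell^2+1}]$. Every quantity of size $\ell^{O(\ell)}$ is $q^{o(1)}$. We repeatedly use the fact that a nonzero polynomial of total degree $e$ vanishes on at most a fraction $e/q$ of its domain. We also use the following theorem.

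**Line–point theorem** [9, Theorem 1.5] *There is an absolute constant $\tau>0$ with the following property. Let $f:\mathbb F^\ell\to\mathbb F$, and assign to every line a univariate polynomial of degree at most $d$. Suppose that, at a random point of a random line, the assigned polynomial agrees with $f$ with probability at least $\epsilon$, where $\epsilon>\epsilon_0>(d/q)^\tau$. Then some polynomial of total degree at most $d$ agrees with $f$ on at least a fraction $\epsilon-\epsilon_0$ of $\mathbb F^\ell$.*

### A.1 Encoding the formula

Index the variables of $\varphi$ by $\{0,1\}^h$, adding dummy variables whose values are forced by new clauses. Encode the clause "$X(i_1)=b_1$ or $X(i_2)=b_2$ or $X(i_3)=b_3$" by $(i_1,i_2,i_3,b_1,b_2,b_3)\in\{0,1\}^\ell$. For every $i$ add the clause $(i,i,i,1,0,0)$, which states that $X(i)\in\{0,1\}$. Let $I_\varphi$ be the multilinear polynomial over $\mathbb F$ that equals the indicator of the set of clauses on $\{0,1\}^\ell$.

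For $u\in\mathbb F^\ell$, let $u^{j,b}$ be $u$ with its $j$th coordinate replaced by $b$. Let $u^{(1)},u^{(2)},u^{(3)}\in\mathbb F^\ell$ be the first three groups of $h$ coordinates of $u$, each followed by zeros. Define
$$L_jf(u)=(1-u_j)f(u^{j,0})+u_jf(u^{j,1}).$$
For a $w$-tuple $Q=(X,Y_0,\dots,Y_\ell)$ of polynomials on $\mathbb F^\ell$ of total degree at most $d$, consider the equations

$$
\begin{gathered}
X(u)=L_jX(u)\ \ (j\le h),\qquad X(u)=X(u^{j,0})\ \ (j>h),\\
Y_0(u)=I_\varphi(u)\prod_{k=1}^3\big(X(u^{(k)})-u_{3h+k}\big),\\
Y_j(u)=L_jY_{j-1}(u)\ \ (j\in[\ell]),\qquad Y_\ell(u)=0 .
\end{gathered} \tag{7}
$$

Call $Q$ a *solution* if (7) holds at every $u$.

Solutions correspond bijectively to satisfying assignments. The first line says that $X$ is a multilinear polynomial in the first $h$ coordinates. The $Y_j$ are then determined by $X$. They have degree at most $\ell+3h\le d$, since $L_j$ does not increase total degree. Finally, $Y_\ell$ is the multilinear interpolant of $Y_0$ on $\{0,1\}^\ell$, so it vanishes exactly when all clauses hold.

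Each equation in (7) has degree at most $4d$ in $u$. A tuple that is not a solution therefore satisfies (7) on at most a fraction $4d/q$ of the points.

### A.2 The polytope

The equations at $u$ involve the values of $Q$ at $\nu$ points, which we list as $\pi_1(u)=u,\pi_2(u),\dots,\pi_\nu(u)$. Let $c_u$ be the curve of degree less than $\nu$ with $c_u(i)=\pi_i(u)$ for $i\in[\nu]$. Each triple $\Gamma=(u,a,b)\in(\mathbb F^\ell)^3$ defines a parametrized surface
$$
\Gamma(s,t)=c_u(s)+a\prod_{i=1}^\nu(s-i)+tb,\qquad (s,t)\in\mathbb F^2 .
$$
For fixed $s\notin[\nu]$ and uniform $\Gamma$, the line $t\mapsto\Gamma(s,t)$ has independent uniform base point and direction.

A *label* is a $w$-tuple $g$ of polynomials in $(s,t)$ of total degree at most $\Delta$ and degree at most $d$ in $t$. The number $R$ of labels satisfies $q\le R\le q^{w(\Delta+1)^2}=e^{O(\ell^7)}$. A label is *valid* for $\Gamma=(u,a,b)$ if (7) holds at $u$ when $g(i,0)$ is substituted for $Q(\pi_i(u))$. In particular, $Q\circ\Gamma$ is a label, and it is valid exactly when $Q$ satisfies (7) at $u$.

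There is one real variable $z_\Gamma(g)$ for each $\Gamma$ and each valid label $g$. We put $z_\Gamma(g)=0$ for invalid labels. We use the norm $\|z\|^2=\mathbb E_\Gamma\|z_\Gamma\|^2$. Since $\ell$ is even, it becomes the standard Euclidean norm after a rational rescaling of the variables. For $p\in\mathbb F^\ell$ and $\alpha\in\mathbb F^w$ define the linear form
$$
\zeta_p(\alpha)=\sum_{g:\ g(1,0)=\alpha}z_{(p,0,0)}(g).
$$

Three more ingredients are needed.

- For a real vector $v$, pad it with zeros to the next power of two, and let $\|v\|_H=\|Hv\|_\infty$, where $H$ is the Sylvester–Hadamard matrix with entries $\pm1$. Then $\|v\|\le\|v\|_H\le\|v\|_1$.
- The $q$ curves $\mathcal C_c=\{(s,s^{\Delta+1}+c):s\in\mathbb F\}$ partition $\mathbb F^2$. A nonzero polynomial of total degree at most $\Delta$ has at most $\bar\Delta$ zeros on each of them. Indeed, after a shift of $t$ by $c$, the substitution $t=s^{\Delta+1}$ sends its monomials to distinct powers of $s$ of degree at most $\bar\Delta$.
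- Appendix B constructs a random list $\mathcal E$ of $\Theta(R^2e^{\lambda^2/2+2\lambda})$ vectors in $\{-1,1\}^R$. With probability at least $1-e^{-R^2}$,
$$
\max_{e\in\mathcal E}\langle e,v\rangle\ge(\lambda-4)\|v\|\qquad\text{whenever }\|v\|_\infty\le\lambda^{-2}\|v\|. \tag{8}
$$

The polytope $\mathcal Z$ is defined by

$$
\|z_\Gamma\|_H\le1,\qquad\|\zeta_p\|_H\le1, \tag{9}
$$

$$
\Big\|\big(z_\Gamma(g)-\zeta_{\Gamma(s,t)}(g(s,t))\big)_{(s,t)\in\mathcal C_c}\Big\|_H\le\bar\Delta, \tag{10}
$$

$$
|\langle e,z_\Gamma\rangle|\le1,\qquad\Big|\sum_{g\ne g_0}e(g)z_\Gamma(g)\Big|\le1. \tag{11}
$$

These are imposed for all $\Gamma$, $p$ and $c$, all valid $g$ in (10), all labels $g_0$, and all $e\in\mathcal E$. They are symmetric linear inequalities. There are $m_0=\exp(\lambda^2/2+O(\ell^7))$ of them, in $N=e^{O(\ell^7)}$ variables, and they can be listed in time $e^{O(\ell^8)}$. Since $\lambda^2=\ell^8$, the size claims of Proposition 3 hold. By (9), $\mathcal Z$ lies in the unit ball.

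If $Q^*$ is a solution, let $z^*_\Gamma$ be the indicator of the label $Q^*\circ\Gamma$. Then $\|z^*\|=1$, and $\zeta_p$ is the indicator of $Q^*(p)$. Constraints (9) and (11) hold. The vector in (10) is zero for $g=Q^*\circ\Gamma$. For any other $g$ it has at most $\bar\Delta$ nonzero entries, each equal to $-1$. Hence $z^*\in\mathcal Z$.

### A.3 Large entries come from solutions

**Lemma 5** *Let $z\in\mathcal Z$. For at least a fraction $1-\theta$ of the triples $\Gamma$, every label $g$ with $|z_\Gamma(g)|>\theta$ equals $Q\circ\Gamma$ for some solution $Q$.*

*Proof* Put $B=4/\theta^2$, $\beta=\theta/(32w)$ and $\gamma=\beta/(12B)$. These numbers and their reciprocals are $\ell^{O(1)}$. By (9), the list
$$\mathcal L(p)=\{\alpha:|\zeta_p(\alpha)|>\theta/2\}$$
has at most $B$ elements. For $k\in[w]$ let $\mathcal L_k(p)$ be the set of their $k$th coordinates.

*Step 1: few polynomials agree often with the lists.* Let $\mathcal G_k$ be the set of polynomials $P$ of total degree at most $d$ with $\Pr_p(P(p)\in\mathcal L_k(p))\ge\gamma$. Suppose that it has $J=\lceil2B/\gamma\rceil$ distinct members. Any two of them agree on at most a fraction $d/q$ of the points, so
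$$
B\ge\mathbb E_p|\mathcal L_k(p)|\ge J\gamma-J^2d/q>B,
$$
a contradiction. Thus $|\mathcal G_k|\le2B/\gamma$. Define the residual lists
$$\mathcal L_k'(p)=\mathcal L_k(p)\setminus\{P(p):P\in\mathcal G_k\}.$$

*Step 2: few lines agree often with the residual lists.* Call a line *$k$-bad* if some polynomial of degree at most $d$ on it takes a value in $\mathcal L'_k(p)$ at a quarter or more of its points $p$. We claim that at most a fraction $\beta$ of the lines are $k$-bad.

Suppose otherwise, and assign such a polynomial to each bad line and zero to each other line. For $j\in[B]$ let $f_j(p)$ be the $j$th element of $\mathcal L_k'(p)$. If there is no such element, let $f_j(p)=p_1^{d+1}$. Some $f_j$ agrees with the assigned polynomials with probability at least $\beta/(4B)=3\gamma$.

The line–point theorem with $\epsilon_0=\gamma$ gives a polynomial $P$ of degree at most $d$ that agrees with $f_j$ on at least a fraction $2\gamma$ of the points. It agrees with $p_1^{d+1}$ on at most a fraction $(d+1)/q\le\gamma$. Hence $P(p)\in\mathcal L'_k(p)$ on at least a fraction $\gamma$ of the points. Then $P\in\mathcal G_k$, which contradicts the definition of $\mathcal L_k'$.

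*Step 3: most surfaces are good.* Call $\Gamma=(u,a,b)$ *good* if both of the following hold.

1. For at most $q/8$ values $s\notin[\nu]$, the line $\Gamma(s,\cdot)$ is a single point or is $k$-bad for some $k$.
2. Every tuple in $\mathcal G_1\times\dots\times\mathcal G_w$ that satisfies (7) at $u$ is a solution.

For each $s\notin[\nu]$ the event in condition 1 has probability at most $w\beta+q^{-\ell}\le2w\beta$. By Markov's inequality, condition 1 fails with probability at most $16w\beta=\theta/2$. Condition 2 fails with probability at most $(2B/\gamma)^w\,4d/q\le\theta/2$.

*Step 4: decoding on a good surface.* Let $\Gamma$ be good and $|z_\Gamma(g)|>\theta$. At every point with $g(s,t)\notin\mathcal L(\Gamma(s,t))$, the corresponding entry in (10) exceeds $\theta/2$ in absolute value. There are at most $B\bar\Delta^2\le q/4$ such points on each curve $\mathcal C_c$. They therefore form at most a quarter of $\mathbb F^2$.

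Fix $k$. By condition 1, the points with $g_k(s,t)\in\mathcal L_k'(\Gamma(s,t))$ form at most a fraction $1/8+\nu/q+1/4\le1/2$. So on at least a quarter of $\mathbb F^2$ we have $g_k(s,t)=P(\Gamma(s,t))$ for some $P\in\mathcal G_k$. A single $P$ accounts for a fraction at least $\gamma/(8B)>\Delta/q$. Both $g_k$ and $P\circ\Gamma$ have degree at most $\Delta$, so they are equal.

Doing this for every $k$ gives $g=Q\circ\Gamma$ with $Q\in\mathcal G_1\times\dots\times\mathcal G_w$. The label $g$ is valid because $z_\Gamma(g)\ne0$. Hence $Q$ satisfies (7) at $u$, and it is a solution by condition 2. □

### A.4 Completion of the proof

Assume (8), which fails with probability at most $e^{-R^2}\le e^{-n}$. Assume also that there is at most one solution, and let $z\in\mathcal Z$. If there is no solution, put $v_\Gamma=z_\Gamma$. If the solution is $Q^*$, let $v_\Gamma$ be $z_\Gamma$ with the entry at $Q^*\circ\Gamma$ replaced by zero.

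By Lemma 5, $\|v_\Gamma\|_\infty\le\lambda^{-3}$ for at least a fraction $1-\theta$ of the triples. For such a triple, either $\|v_\Gamma\|<1/\lambda$, or (8) applies and (11) gives $\|v_\Gamma\|\le1/(\lambda-4)$. For the remaining triples $\|v_\Gamma\|\le1$. Therefore
$$
\mathbb E_\Gamma\|v_\Gamma\|^2\le(\lambda-4)^{-2}+\theta . \tag{12}
$$
Since $(\lambda-4)^{-2}+2\theta\le(\lambda-5)^{-2}=\rho^2$, this proves (i).

For (ii) it remains to show that the deleted entries are nearly equal. Let $\psi(p)=\zeta_p(Q^*(p))\in[-1,1]$, and let $\bar\psi$ be its mean over $\mathbb F^\ell$. By (10) with $g=Q^*\circ\Gamma$, the entry $z_\Gamma(Q^*\circ\Gamma)$ differs from the average of $\psi\circ\Gamma$ over $\mathbb F^2$ by at most $\bar\Delta/\sqrt q$.

For $s\notin[\nu]$ and uniform $\Gamma$, the $q$ points $\Gamma(s,t)$ are uniform and pairwise independent. The average of $\psi$ over them has mean $\bar\psi$ and variance at most $1/q$. Consequently
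$$
\Big(\mathbb E_\Gamma\big(z_\Gamma(Q^*\circ\Gamma)-\bar\psi\big)^2\Big)^{1/2}\le\frac{\bar\Delta+1}{\sqrt q}+\frac{2\nu}q\le\theta .
$$
Together with (12) this gives $\|z-\bar\psi z^*\|^2\le(\lambda-4)^{-2}+2\theta\le\rho^2$. □

## Appendix B The sign vectors

We show that any number at least $4R^2e^{\lambda^2/2+2\lambda}$ of independent uniform sign vectors satisfies (8) with probability at least $1-e^{-R^2}$.

Fix a unit vector $v$ with $\|v\|_\infty\le\lambda^{-2}$, so that $\sum_gv_g^4\le\lambda^{-4}$. Let $S=\langle e,v\rangle$. Tilt the uniform law of $e$ by the density $e^{\lambda S}/\prod_g\cosh(\lambda v_g)$. The signs remain independent, so the tilted variance of $S$ is at most one. The tilted mean is
$$
\sum_gv_g\tanh(\lambda v_g)\in[\lambda-1,\lambda],
$$
because $x-x^3/3\le\tanh x\le x$ for $x\ge0$. By Chebyshev's inequality, $S\in[\lambda-3,\lambda+2]$ with tilted probability at least $3/4$. Since $\ln\cosh x\ge x^2/2-x^4/12$, under the uniform law
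$$
\Pr(S\ge\lambda-3)\ge\tfrac34\,e^{-\lambda(\lambda+2)+\lambda^2/2-1/12}\ge\tfrac12\,e^{-\lambda^2/2-2\lambda}.
$$
The probability that no member of $\mathcal E$ has $\langle e,v\rangle\ge\lambda-3$ is therefore at most $e^{-2R^2}$.

The set of such unit vectors $v$ contains an $R^{-1/2}$-net of size at most $(1+2\sqrt R)^R\le e^{R^2}$. With probability at least $1-e^{-R^2}$, every net point has inner product at least $\lambda-3$ with some member of $\mathcal E$. Moving to the nearest net point changes an inner product with a sign vector by at most one. This proves (8). □
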